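\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the leading eigenvalues and eigenvectors of product-PCA under high-dimensional scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis (PCA) is easily misled by observations of unusually large scale. Product-PCA (PPCA) addresses this by multiplying the square roots of two half-sample covariance matrices. Hung, Yeh and Huang (2024) found the limits of the PPCA eigenvalues when the dimension $p$ is proportional to the sample size $n$, for finitely many bounded spikes and equally scaled observations with finite fourth moments. We extend their theorem to observations of unequal scale, with $o(n)$ spikes and $o(n)$ outlying scales of any size, under a tail condition that cannot be weakened. For bounded spikes and scales, we then derive the limiting angle between the PPCA eigenvector estimate and its target, for any bulk spectrum. The results change the comparison of the two methods. With equal scales, PPCA loses an explicit amount of eigenvector accuracy. With continuously distributed scales, its detection threshold is an arbitrarily small fraction of that of PCA once $p/n$ is large.
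\end{abstract}

\section{Introduction}

Principal component analysis (PCA) reduces dimension by estimating the leading eigenvectors of a $p\times p$ matrix $\Sigma=\sum_j\lambda_j\gamma_j\gamma_j^\top$, where $\lambda_1\ge\cdots\ge\lambda_p\ge0$. From centered observations $X_1,\ldots,X_n$ it computes the eigenvalues $\tilde\lambda_j$ and eigenvectors $\tilde\gamma_j$ of $n^{-1}\sum_iX_iX_i^\top$. A few large observations are enough to change the order of these eigenvalues.

Product-PCA (PPCA) was proposed by Hung and Huang (2023) to protect this order. It is a variant of the cross-data-matrix method of Yata and Aoshima (2010). The $n=2m$ observations are split at random into two halves, with sample covariance matrices $\hat S_1$ and $\hat S_2$, and one computes the singular value decomposition
\begin{equation}\label{eq.ppca}
\hat S_1^{1/2}\hat S_2^{1/2}=\sum_{j=1}^p\hat\lambda_j\hat u_j\hat v_j^\top,\qquad \hat\lambda_1\ge\cdots\ge\hat\lambda_p .
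\end{equation}
The estimates of $\lambda_j$ and $\gamma_j$ are $\hat\lambda_j$ and $\hat\gamma_j=(\hat u_j+\hat v_j)/\|\hat u_j+\hat v_j\|$.

For $p/n\to c\in(0,\infty)$, Theorem~1 of Hung, Yeh and Huang (2024) gives the limiting spectral distribution (LSD) of PPCA, the threshold above which a spike is detected, and the limit of each fixed $\hat\lambda_j$. That theorem does not describe $\hat\gamma_j$, which is the purpose of the method. Its model also excludes the large observations that motivate PPCA.

Several neighbouring problems have been solved. Mergny and Zdeborov\'a (2025) and L\'eger and Chatelain (2025) treat spiked cross-covariance matrices with white noise. Finitely many spikes are treated by Ding and Yang (2021) for separable covariance matrices, by Ding and Ji (2023) for Haar invariant products, and by Belinschi, Bercovici and Capitaine (2021) for polynomials in independent matrices. Chandak and Yun (2026) compare the PCA subspaces of two half samples, and Nakayama (2026) bounds the error of the cross-data-matrix method for small samples in high dimension. To our knowledge, the limit of $\gamma_j^\top\hat\gamma_j$ for a bounded spike has not been found, even for Gaussian data with white noise. It involves the two matrix square roots and the angle between $\hat u_j$ and $\hat v_j$. Our aim is to find this limit, and to prove the eigenvalue theorem in a model that contains outlying observations.

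Section~\ref{sec.main} states the limits of the eigenvalues and eigenvectors. Section~\ref{sec.robust} uses them to compare the robustness of PPCA and PCA, and Section~\ref{sec.disc} discusses what remains open. The Appendix contains the proofs.

\section{Asymptotic Properties of PPCA}\label{sec.main}

We consider the scale mixture
\[
X_i=w_i^{1/2}\Sigma^{1/2}Z_i,\qquad i=1,\ldots,n,
\]
where $\Sigma$ and the scales $w_i\ge0$ are deterministic and may depend on $n$. Random scales independent of the $Z_i$ are covered by conditioning. We assume the following.
\begin{itemize}
\item[(C1)] The entries $z_{\alpha i}$ of $Z_1,\ldots,Z_n$ are independent with mean $0$ and variance $1$, and $\sup_{n,\alpha,i}t^4\Pr(|z_{\alpha i}|>t)\to0$ as $t\to\infty$.
\item[(C2)] $p/n\to c\in(0,\infty)$.
\item[(C3)] The empirical distributions of $\{\lambda_j\}$ and $\{w_i\}$ converge weakly to $H$ and $Q$. Both limits have bounded support, and neither is the point mass at $0$.
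\end{itemize}
Condition (C1) holds if the entries share a distribution with finite fourth moment. Condition (C3) leaves $o(n)$ eigenvalues and $o(n)$ scales unrestricted. Write $u_H,u_Q$ for the upper ends of the two supports and $\mu_H,\mu_Q$ for the two means. Following Hung, Yeh and Huang (2024), we speak of the generalized spiked model (GSM) for arbitrary $H$ and of the simple spiked model (SSM) for a point mass $H$. A dot denotes a derivative.

\subsection{The case of GSM}

For $\lambda>u_H$ and $\phi>u_Q$, define the decreasing functions
\[
f(\lambda)=2c\int\frac{t^2\,dH(t)}{\lambda^2-t^2},\qquad
\tilde f(\lambda)=c\int\frac{t\,dH(t)}{\lambda-t},\qquad
g(\phi)=\int\frac{w\,dQ(w)}{\phi-w}.
\]
For $0<\tau<\bar\tau=\min\{f(u_H+),g(u_Q+)\}$, let $\lambda=\lambda(\tau)$ and $\phi=\phi(\tau)$ solve $f(\lambda)=g(\phi)=\tau$. Put
\begin{equation}\label{eq.Psi}
\Psi=\tau\lambda\phi,\qquad \Delta_1=-\lambda\dot f(\lambda)-f(\lambda),\qquad
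\Delta_2=\int\frac{w^2\,dQ(w)}{\tau^2(\phi-w)^2},\qquad \Delta=\Delta_1\Delta_2 .
\end{equation}
Appendix~\ref{app.tools} shows that $\Delta(\tau)$ increases from $0$, and that $\Psi(\tau)$ decreases as long as $\Delta(\tau)<1$. Let
\[
\tau^*=\sup\{\tau<\bar\tau:\Delta(\tau)<1\},
\]
and let $\lambda^*,\phi^*,b$ be the limits of $\lambda(\tau),\phi(\tau),\Psi(\tau)$ as $\tau\uparrow\tau^*$. Set $\Psi(\tau^*)=b$.

Pool the numbers $f(\lambda_j)$ with $\lambda_j>\lambda^*$ and the numbers $g(w_i)$ with $w_i>\phi^*$. Sort them as $\tau_1\le\tau_2\le\cdots$, continue the list with the constant $\tau^*$, and put $\psi_j=\Psi(\tau_j)$. The same construction with $\tilde f$ in place of $f$ defines $\tilde\Psi$, $\tau'$, $\lambda'$, $\phi'$, $b'$ and $\psi_j'$.

\begin{thm}\label{thm.values}
Assume (C1)--(C3), and let $k_n=o(n)$.

\noindent 1. The PPCA eigenvalues have the following properties.
\begin{enumerate}
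\item[(a)] Their empirical distribution converges weakly in probability to a law $G$ whose support has upper end $b$. This law is determined by
\[
2c\int\frac{x^2\,dG(x)}{\Psi(\tau)^2-x^2}=\tau,\qquad 0<\tau<\tau^* .
\]
\item[(b)] For every constant $C$, $\max_{j\le k_n}|\min(\hat\lambda_j,C)-\min(\psi_j,C)|\pto0$.
\item[(c)] If $\max_iw_i$ is bounded, then $\max_{j\le k_n}|\hat\lambda_j/\psi_j-1|\pto0$, however fast the spikes grow.
\end{enumerate}
2. The same statements hold for the PCA eigenvalues $\tilde\lambda_j$, with $b'$ and $\psi_j'$ in place of $b$ and $\psi_j$. Their LSD $F$ satisfies $c\int x\{\tilde\Psi(\tau)-x\}^{-1}dF(x)=\tau$ for $0<\tau<\tau'$.
\end{thm}

Thus $\lambda^*$ is the threshold at which a spike separates from the bulk, and $\phi^*$ is the threshold at which a single observation does so. If all $w_i=1$, then $\phi=1+1/\tau$ and
\[
\psi_j=\lambda_j\Big\{1+2c\int\frac{t^2\,dH(t)}{\lambda_j^2-t^2}\Big\}\quad\text{for }\lambda_j>\lambda^*,
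\]
which is the limit of Hung, Yeh and Huang (2024). Part~1(c) makes it uniform over $o(n)$ spikes, with no bound on their sizes and no gaps between them. It also applies when the equation $\Delta=1$ has no root. Part~2 is included for comparison; for finitely many spikes and under regularity conditions it is due to Ding and Yang (2021).

The tail condition in (C1) is the one that Silverstein (1989) studied for the largest eigenvalue of PCA. It cannot be weakened for PPCA.

\begin{prop}\label{prop.tail}
Assume (C2). Let $\Sigma=I$ and $w_i=1$, and let the $z_{\alpha i}$ be independent copies of a variable $z$ with mean $0$ and variance $1$. If $t^4\Pr(|z|>t)\not\to0$, then $\limsup_n\Pr(\hat\lambda_1>C)>0$ for every $C$.
\end{prop}

We turn to the eigenvectors. Fix $\lambda>\lambda^*$, put $\tau=f(\lambda)$, and take $\phi,\Delta_2,\Delta$ at this $\tau$. The square roots in (\ref{eq.ppca}) enter through the integral
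\[
\J[F]=\frac1\pi\int_0^\infty F(s)\,s^{-1/2}\,ds,\qquad\text{for which}\qquad \J\Big[\frac{x}{x+s}\Big]=\sqrt x .
\]
For $s>0$, let $(\mu,\nu)$ be the unique positive solution of
\begin{equation}\label{eq.munu}
\mu=\int\frac{w\,dQ(w)}{s+\nu w},\qquad \nu=2c\int\frac{t\,dH(t)}{1+\mu t}.
\end{equation}
The following functions of $s$ are then explicit:
\begin{gather*}
Q_{ik}=\int\frac{w^i\,dQ(w)}{(s+\nu w)\tau^k(\phi-w)^k},\qquad
\chi=2c\int\frac{t^3\,dH(t)}{(1+\mu t)(\lambda^2-t^2)},\\
\zeta=\frac{(1-\Delta)\lambda}{1+\mu\lambda}+2c\Delta_2\int\frac{t^3(\lambda^2+t^2)\,dH(t)}{(1+\mu t)(\lambda^2-t^2)^2},\\
\beta=\frac{Q_{11}}{1+\chi Q_{21}},\qquad
\omega=\frac{Q_{22}-\beta\chi Q_{32}-\beta\zeta Q_{21}}{1+\chi Q_{21}}.
\end{gather*}
Finally, set
\begin{gather}
R(t)=\J\Big[\frac{\beta\sqrt t}{1+\mu t}\Big],\qquad V(t)=\J\Big[\frac{\omega\sqrt t}{1+\mu t}\Big],\qquad q=\int\frac{w\,dQ(w)}{\tau^2(\phi-w)^2},\nonumber\\
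\rho=\sqrt{\frac{1-\Delta}{q}}\,R(\lambda),\qquad
\vartheta=\rho^2+\frac{4c}{q}\int\frac{\lambda tR(t)}{\lambda^2-t^2}\Big\{\frac{\Delta_2t^2R(t)}{\lambda^2-t^2}+V(t)\Big\}dH(t).\label{eq.rho}
\end{gather}

\begin{thm}\label{thm.vectors}
Assume (C1)--(C3), with $\lambda_1$ and $\max_iw_i$ bounded. Suppose that $\lambda_j\to\lambda$, where $j$ may depend on $n$.
\begin{enumerate}
\item[(a)] Let $\lambda>\lambda^*$. Suppose that the other eigenvalues of $\Sigma$ stay away from $\lambda$ and that the $w_i$ stay away from $\phi$. Put $l=j+\#\{i:w_i>\phi\}$, and choose the common sign of $(\hat u_l,\hat v_l)$ so that $\gamma_j^\top\hat u_l\ge0$. Then, for any deterministic unit vectors $x$,
\[
x^\top(\hat u_l-\rho\gamma_j)\pto0,\qquad x^\top(\hat v_l-\rho\gamma_j)\pto0,\qquad \hat u_l^\top\hat v_l\pto\vartheta .
\]
Consequently
\[
(\gamma_j^\top\hat\gamma_l)^2\pto\Omega_{\rm ppca}(\lambda):=\frac{2\rho^2}{1+\vartheta}>0 .
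\]
\item[(b)] Let $\lambda<\lambda^*$. Then $\sum_{l\le k_n}(\gamma_j^\top\hat\gamma_l)^2\pto0$ for every $k_n=o(n)$.
\end{enumerate}
\end{thm}

The eigenvalue threshold is therefore also the threshold for estimating $\gamma_j$. Below it, retaining $o(n)$ further components does not help. Above it, the limit depends only on $(\lambda,c,H,Q)$.

\subsection{The case of SSM}

Let $H$ and $Q$ both be the point mass at $1$. Then
\[
\tau=\frac{2c}{\lambda^2-1},\qquad \Delta=\frac{2c(\lambda^2+1)}{(\lambda^2-1)^2},\qquad q=\Delta_2=1,
\]
and $\Delta=1$ gives the known threshold $\lambda^*=(1+c+\sqrt{c^2+4c})^{1/2}$. Every $Q_{ik}$ equals $\mu$, and $\chi=\tau/(1+\mu)$. Hence
\begin{equation}\label{eq.ssm}
s=\frac1\mu-\frac{2c}{1+\mu},\qquad \beta=\frac{\mu(1+\mu)}{1+\mu+\tau\mu},\qquad
\omega=\frac{\beta^2}{\mu}\Big(\frac{1-\Delta}{1+\lambda\mu}+\frac{\Delta}{1+\mu}\Big).
\end{equation}
For PCA with Gaussian data, Paul (2007) obtained the limit
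\[
\Omega_{\rm pca}(\lambda)=\frac{1-c/(\lambda-1)^2}{1+c/(\lambda-1)}
\]
of $(\gamma_j^\top\tilde\gamma_j)^2$. Let $F_{2c}$ be the Mar\v cenko--Pastur law with ratio $2c$ and mean $1$, and put $\kappa=\int\sqrt x\,dF_{2c}(x)$. Jensen's inequality gives $\kappa<1$.

\begin{thm}\label{thm.ssm}
In this model, for fixed $c$ and $\lambda\to\infty$,
\[
\Omega_{\rm pca}(\lambda)-\Omega_{\rm ppca}(\lambda)=\frac{2c(1-\kappa^2)}{\lambda^2}+O(\lambda^{-5/2}).
\]
\end{thm}

This sharpens the comparison of efficiency in two ways.
\begin{itemize}
\item PPCA is strictly less accurate than PCA for every sufficiently large fixed spike. The absence of efficiency loss, proved by Hung and Huang (2023) for fixed $p$ and for diverging spikes, does not extend to this regime.
\item The loss is of second order. Both $1-\Omega_{\rm ppca}$ and $1-\Omega_{\rm pca}$ equal $c/\lambda+O(\lambda^{-2})$. The vector $\hat u_l$ alone has $1-\rho^2\sim2c/\lambda$, so averaging $\hat u_l$ and $\hat v_l$ halves the error.
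\end{itemize}

\section{Ordering-Robustness of PPCA}\label{sec.robust}

Hung, Yeh and Huang (2024) study outliers by perturbing the population covariance in the SSM. Theorem~\ref{thm.values} allows the outlying observations to be placed in the sample itself. For $\lambda>\max(\lambda^*,\lambda')$, define
\[
\phi_{\rm ppca}=g^{-1}(f(\lambda)),\qquad \phi_{\rm pca}=g^{-1}(\tilde f(\lambda)).
\]
These are the scales at which one observation overtakes a spike of size $\lambda$.

\begin{thm}\label{thm.order}
Assume (C1)--(C3), and let $\lambda>\max(\lambda^*,\lambda')$.
\begin{enumerate}
\item[(i)] We have $\phi_{\rm ppca}>\phi_{\rm pca}$ and $\mu_Q\lambda<\Psi(f(\lambda))<\tilde\Psi(\tilde f(\lambda))$.
\item[(ii)] Suppose that $\lambda_j\to\lambda$, that the other eigenvalues stay away from $\lambda$, and that the $w_i$ stay away from $\phi_{\rm ppca}$ and $\phi_{\rm pca}$. Then exactly one PPCA eigenvalue converges in probability to $\Psi(f(\lambda))$, and exactly one PCA eigenvalue to $\tilde\Psi(\tilde f(\lambda))$. Their indices are
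\[
j_{\rm ppca}=j+\#\{i:w_i>\phi_{\rm ppca}\}\ \le\ j_{\rm pca}=j+\#\{i:w_i>\phi_{\rm pca}\}.
\]
\end{enumerate}
\end{thm}

In the SSM with $Q$ the point mass at $1$, we get $\phi_{\rm ppca}-1=(\lambda^2-1)/(2c)$ and $\phi_{\rm pca}-1=(\lambda-1)/c$. Their ratio $(\lambda+1)/2$ agrees with the population calculation of Hung, Yeh and Huang (2024). Those authors also found a price for this robustness, namely $\lambda^*>\lambda'$. Unequal scales can reverse that inequality.

\begin{prop}\label{prop.threshold}
Fix $H$ and $Q$ as in (C3). For every $c$,
\[
\lambda^*\le u_H\Big(2+\frac{10c\,u_Q}{\mu_Q}\Big)^{1/2}\qquad\text{and}\qquad \lambda'\ge\frac{c\,\mu_H}{g(u_Q+)} .
\]
If $Q$ has no atom at $u_Q$, then $\lambda^*/\lambda'\to0$ as $c\to\infty$.
\end{prop}

For example, let $H$ be the point mass at $1$ and let $Q$ have density $2(1-w)$ on $[0,1]$. Then $\lambda^*\le\sqrt{2+30c}$, whereas $\lambda'\ge c$. A spike in $(\lambda^*,\lambda')$ does not separate from the PCA bulk. PPCA detects it and, by Theorem~\ref{thm.vectors}, returns a direction correlated with its eigenvector.

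\section{Discussion}\label{sec.disc}

Which method is preferable depends on the scales of the observations. With equal scales and white noise, PPCA has a higher threshold and a small loss in eigenvector accuracy. With unequal scales, it is never overtaken by more outlying observations than PCA, and it can detect much weaker spikes. The reason is that $f(\lambda)$ decays like $\lambda^{-2}$ while $\tilde f(\lambda)$ decays like $\lambda^{-1}$.

All our results are first-order limits; we do not treat fluctuations. Theorem~\ref{thm.vectors} assumes bounded spikes and scales and omits the case $\lambda=\lambda^*$. Laws $Q$ with unbounded support, such as the one behind the multivariate $t$ distribution, are also not covered.

\section*{References}
\begin{description}
\item Au, B. (2023). BBP phenomena for deformed random band matrices. arXiv:2304.13047.
\item Bai, Z. D. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. {\it Annals of Probability}, 27, 1536--1555.
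\item Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. {\it Inventiones Mathematicae}, 234, 419--487.
\item Bandeira, A. S., Cipolloni, G., Schr\"oder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. Preprint.
\item Belinschi, S. T., Bercovici, H. and Capitaine, M. (2021). On the outlying eigenvalues of a polynomial in large independent random matrices. {\it International Mathematics Research Notices}, 2021, 2588--2641.
\item Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. {\it Geometric and Functional Analysis}, 34, 1734--1838.
\item Chandak, R. and Yun, H. (2026). Cross-subspace alignment and dimension selection: asymptotic geometry and phase transitions. arXiv:2611.35181.
\item Ding, X. and Ji, H. C. (2023). Spiked multiplicative random matrices and principal components. arXiv:2302.13502.
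\item Ding, X. and Yang, F. (2021). Spiked separable covariance matrices and principal components. {\it Annals of Statistics}, 49, 1113--1138.
\item Hung, H. and Huang, S. Y. (2023). On the efficiency-loss free ordering-robustness of product-PCA. Preprint.
\item Hung, H., Yeh, C. C. and Huang, S. Y. (2024). On the asymptotic properties of product-PCA under the high-dimensional setting. arXiv:2407.19725.
\item L\'eger, V. and Chatelain, F. (2025). High-dimensional partial least squares: spectral analysis and fundamental limitations. arXiv:2512.15684.
\item Lehner, F. (1999). Computing norms of free operators with matrix coefficients. {\it American Journal of Mathematics}, 121, 453--486.
\item Mergny, P. and Zdeborov\'a, L. (2025). Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. arXiv:2510.17561.
\item Nakayama, Y. (2026). Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction. arXiv:2611.29058.
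\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\it Statistica Sinica}, 17, 1617--1642.
\item Silverstein, J. W. (1989). On the weak limit of the largest eigenvalue of a large dimensional sample covariance matrix. {\it Journal of Multivariate Analysis}, 30, 307--311.
\item Voiculescu, D. V., Dykema, K. J. and Nica, A. (1992). {\it Free Random Variables}. American Mathematical Society.
\item Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. {\it Journal of Multivariate Analysis}, 101, 2060--2077.
\end{description}

\appendix
\section{Appendix: Proofs}

\subsection{Notation and tools}\label{app.tools}

We write ``whp'' for ``with probability tending to one''. The empirical distribution of the scales in each half converges to $Q$ in probability. By passing to subsequences and conditioning, we may take the partition to be deterministic with this property.

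For $k=1,2$, let $Y_k$ be the $p\times m$ matrix whose columns are the $Z_i/\sqrt m$ of half $k$, and let $W_k=D_k^2$ be the diagonal matrix of their scales. Put $A_k=\Sigma^{1/2}Y_kD_k$, so that $\hat S_k=A_kA_k^\top$. Let $\bY=\diag(Y_1,Y_2)$, $\bW=\bD^2=\diag(W_1,W_2)$, and
\[
\bS=\begin{pmatrix}0&\Sigma\\ \Sigma&0\end{pmatrix},\qquad
\bX=\begin{pmatrix}0&\bY^\top\\ \bY&0\end{pmatrix},\qquad
\bC=\bD\bY^\top\bS\bY\bD=\begin{pmatrix}0&A_1^\top A_2\\ A_2^\top A_1&0\end{pmatrix}.
\]
By polar decomposition of the $A_k$, the nonzero eigenvalues of $\bC$ are the nonzero $\pm\hat\lambda_j$. If $(\hat a_1,\hat a_2)$ is a pair of unit singular vectors of $A_1^\top A_2$ for a simple singular value $\hat\lambda_l>0$, then up to a common sign
\begin{equation}\label{eq.uv}
\hat u_l=\hat S_1^{1/2}A_2\hat a_2/\hat\lambda_l,\qquad \hat v_l=\hat S_2^{1/2}A_1\hat a_1/\hat\lambda_l .
\end{equation}

\paragraph{The function $\Psi$.}
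Let $e_f=-\lambda\dot f/f$ and $e_g=-\phi\dot g/g$. Expand $f=\sum_{k\ge1}c_k\lambda^{-k}$, where $c_k\ge0$. Then $e_f$ is the mean of $k$ under weights proportional to $c_k\lambda^{-k}$, and similarly for $e_g$. So $e_f$ and $e_g$ exceed $1$ and increase strictly with $\tau$, and $e_g\to1$ as $\tau\to0$. Differentiation gives
\[
\Delta_1=\tau(e_f-1)=2c\int\frac{t^2(\lambda^2+t^2)}{(\lambda^2-t^2)^2}\,dH(t),\qquad \Delta_2=\frac{e_g-1}{\tau},
\]
and therefore
\begin{equation}\label{eq.elastic}
\Delta=(e_f-1)(e_g-1),\qquad \frac{d\log\Psi}{d\log\tau}=1-\frac1{e_f}-\frac1{e_g}=\frac{\Delta-1}{e_fe_g}.
\end{equation}
The last expression lies in $(-1,0)$ for $\tau<\tau^*$. Jensen's inequality gives $\Delta_2\ge1$ and $\Delta_1\ge\tau^2/(2c)$, so $\tau^*<\infty$. We also note that $\tau\phi=\phi g(\phi)>\mu_Q$.

\paragraph{Truncation.}
There are matrices $\check Y_k$ with $\|Y_k-\check Y_k\|\pto0$ whose entries are independent and centered, have variance $1/m$, are $O(n^{-1/10})$, and have third absolute moments $O(n^{-3/2})$.

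To see this, remove the entries with $|z_{\alpha i}|>n^{2/5}$. The probability that some row or column contains two of them is $O(n^3n^{-16/5})=o(1)$. So whp the removed matrix has norm at most $\max|z_{\alpha i}|$, which is $o_p(\sqrt n)$ by (C1). The remaining entries have mean $O(n^{-6/5})$ and variance $1-O(n^{-4/5})$. Standardizing them changes the matrix by $o_p(\sqrt n)$ in Frobenius norm. Division by $\sqrt m$ gives $\check Y_k$. Let $\check\bX$ be the corresponding version of $\bX$.

\paragraph{A concentration theorem.}
We use the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section~2.3.2), which builds on Bandeira, Boedihardjo and van Handel (2023). Let $X=B_0+\sum_ix_iB_i$, where the $B_i$ are deterministic symmetric $d\times d$ matrices and the $x_i$ are independent with mean $0$, variance $1$ and $\|x_iB_i\|\le R_0$. Put $\sigma^2=\|\sum_{i\ge1}B_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Define
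\[
X_{\rm free}=B_0\otimes1+\ell+\ell^*,\qquad \ell=\sum_{i\ge1}B_i\otimes\ell_i,
\]
where the $\ell_i$ are creation operators on a full Fock space, so that $\ell_i^*\ell_j=\delta_{ij}$. Then, with probability at least $1-2de^{-t}$, each eigenvalue of $X$ is within
\[
C\{v^{1/2}\sigma^{1/2}(\log d)^{3/4}+vt^{1/2}+R_0^{1/3}\sigma^{2/3}t^{2/3}+R_0t\}
\]
of the spectrum of $X_{\rm free}$. Here $C$ is universal.

For $X=B_0+u\check\bX$ with $0\le u\le1$, we have $\sigma=O(1)$, $v=O(n^{-1/2})$ and $R_0=O(n^{-1/10})$. Taking $t=\log^2n$ gives, uniformly in $B_0$ and $u$,
\begin{equation}\label{eq.bvh}
\Pr\{{\rm sp}(X)\not\subset{\rm sp}(X_{\rm free})+[-o(1),o(1)]\}\le Cne^{-\log^2n}.
\end{equation}
Since $\|\ell\|=\sigma$ and $\|\check\bX\|\le Cn$ always, it follows that $\|\check\bX\|$ is bounded whp and has bounded moments of every order.

\subsection{A limit model}

The following Fock space construction is standard in free probability (Voiculescu, Dykema and Nica, 1992). Let $\cP$ be the full Fock space over two copies of $L^2(H)\otimes L^2(Q)$, with unit vacuum vector $e$. Equivalently,
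\begin{equation}\label{eq.fock}
\cN_k=L^2(Q)\otimes\cP,\qquad \cP=\mathbb Re\oplus\{L^2(H)\otimes\cN_1\}\oplus\{L^2(H)\otimes\cN_2\}.
\end{equation}
Fix $\lambda_0\ge0$. We give the limit operators the same names as the matrices. The operator $\Sigma$ multiplies $e$ by $\lambda_0$ and multiplies the first tensor factor by $t$ on $e^\perp$. The operator $W_k$ multiplies the first factor of $\cN_k$ by $w$. Define $J_k:\cP\to\cN_k$ and $L_k:\cN_k\to\cP$ by $J_k\xi=1\otimes\xi$ and $L_kd=\sqrt{2c}\,1\otimes d$. Then
\begin{equation}\label{eq.rules}
J_k^*F(W_k)J_k=\int F\,dQ,\qquad L_k^*F(\Sigma)L_{k'}=2c\,\delta_{kk'}\int F\,dH,\qquad L_k^*e=0 .
\end{equation}
Put $Y_k=J_k^*+L_k$, and define $A_k$, $S_k=A_kA_k^*$, $\bX$ and $\bC$ as before.

A \emph{word} is a product, with matching dimensions, of letters $Y_k,Y_k^\top$ and continuous functions of $\Sigma,W_1,W_2$. The next lemma is a form of isotropic asymptotic freeness; see Au (2023) for Wigner-type matrices. We prove the version we need.

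\begin{lemma}\label{lem.words}
Let $\|\Sigma\|$ and $\|\bW\|$ be bounded.
\begin{enumerate}
\item[(i)] Let $\gamma$ be a unit eigenvector of $\Sigma$ whose eigenvalue tends to $\lambda_0$. For each word $P$ on $\mathbb R^p$ and deterministic unit vectors $x$, we have $x^\top P\gamma-(x^\top\gamma)\ip e{Pe}\pto0$.
\item[(ii)] Take $\lambda_0=0$ and $\xi_0=(J_1e,0)\in\cN_1\oplus\cN_2$. For continuous $F$ and integers $k\ge0$,
\[
n^{-1}\tr\{F(\bW)\bC^kF(\bW)\}\pto\ip{F(\bW)\xi_0}{\bC^kF(\bW)\xi_0}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may use the truncated matrices. Let $\Theta$ be $x^\top P\gamma$ or $m^{-1}\tr P$, and let $\Xi$ denote any quantity of the form $C(1+\|\check\bX\|)^C$. Apply each terminal subword of $P$ to $\gamma$ and the transpose of each initial subword to $x$. Add the entrywise absolute values of the results, obtaining $U\in\mathbb R^p$ and $U'\in\mathbb R^m$ of norm at most $\Xi$.

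\emph{Variance.} Setting one entry $y_{\alpha i}$ to zero changes $x^\top P\gamma$ by at most
\[
\Xi\{|y_{\alpha i}|U_\alpha U_i'+y_{\alpha i}^2(U_\alpha+U_i')^2\},
\]
and changes $m^{-1}\tr P$ by at most $\Xi|y_{\alpha i}|/m$. Rows and columns have norm at most $\Xi$, so in both cases the squared changes sum to at most $\Xi n^{-1/5}$. The Efron--Stein inequality gives ${\rm var}(\Theta)\to0$.

\emph{Mean.} For a polynomial $F$ and a bounded centered variable $y$ with cumulants $\kappa_i$, we have $E\{yF(y)\}=\sum_{i\ge1}\kappa_{i+1}EF^{(i)}(y)/i!$. Apply this to the entries of the leftmost letter of $P$. Cumulants of order at least three are $O(n^{-3/2})$. Their total contribution is at most
\[
n^{-3/2}E\Big\{\Xi\sum_{\alpha,i}U_\alpha(U_\alpha+U_i')\Big\}\qquad\text{or}\qquad n^{-3/2}\,p\,E\,\Xi
\]
in the two cases, and both are $O(n^{-1/2})$.

The second cumulant pairs the leftmost letter with another letter from the same half. If they have the same orientation, they and the enclosed subword $P_1$ are replaced by $P_1^\top/m$, which contributes $O(1/n)$. If they have opposite orientations, they and $P_1$ are replaced by the scalar $m^{-1}\tr P_1$. The expectation then factorizes asymptotically, by the variance bound.

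By induction on the number of letters, $\Theta$ is asymptotically a sum over non-crossing pairings of letters $Y_k$ with letters $Y_k^\top$. Each pairing is evaluated from the inside by
\[
Y_kF(W_k)Y_k^\top\mapsto\int F\,dQ,\qquad Y_k^\top F(\Sigma)Y_k\mapsto2c\int F\,dH,
\]
and the one remaining function is inserted in $\Theta$. Expanding $Y_k=J_k^*+L_k$ in $\ip e{Pe}$ and using (\ref{eq.rules}) produces the same sum. This proves (i).

In (ii), expand the right side in the same way. Consider the factor $J_1$ in the right-hand copy of $\xi_0$. If it is paired with a letter inside $\bC^k$, the next factor $\Sigma$ acts on $e$ and gives $0$. Otherwise it is paired with the factor $J_1^*$ from the left-hand copy. These terms give the limit of the normalized trace of the first diagonal block. The second block has the same limit.
\end{proof}

By polynomial approximation, part (i) extends to products containing continuous functions of symmetric polynomials in words, such as $\hat S_k^{1/2}$.

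\begin{lemma}\label{lem.resolvent}
In the limit model, let $\lambda_0<\lambda^*$. Then the spectral projection of $\bC$ on $[b,\infty)$ is zero. If $\lambda_0=0$ and $z=\Psi(\tau)$ with $\tau<\tau^*$, then
\begin{equation}\label{eq.theta}
\theta_0(z):=z\ip{\xi_0}{(z-\bC)^{-1}\xi_0}-1=\tau,\qquad
\theta_1(z):=\ip{\bD\xi_0}{(z-\bC)^{-1}\bD\xi_0}=\frac1{\lambda(\tau)}.
\end{equation}
\end{lemma}

\begin{proof}
On $(\cN_1\oplus\cN_2)\oplus(\cP\oplus\cP)$ we have $\bX=\ell+\ell^*$, where
\[
\ell(d_1,d_2,\xi_1,\xi_2)=(J_1\xi_1,J_2\xi_2,L_1d_1,L_2d_2).
\]
For $\tau<\tau^*$, put
\[
T=\diag\Big(\frac{\bW}{\tau\phi},\frac{\bS}{\lambda}\Big),\qquad B=\diag(\tau I,I),\qquad
M=(1-TB)^{-1}T=\diag\Big(\frac{\bW}{\tau(\phi-\bW)},\frac{\bS}{\lambda-\bS}\Big).
\]
Both diagonal blocks of $F(\bS)$ equal $\{F(\Sigma)+F(-\Sigma)\}/2$. So (\ref{eq.rules}) gives $\ell^*M\ell=B$ and $\ell^*M^2\ell=\diag(\Delta_1I,\Delta_2I)$. Hence $\|(M\ell)^2\|^2=\Delta<1$, and multiplying out shows that
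\[
1-T\bX=(1-TB)(1-M\ell^*)(1-M\ell).
\]
All three factors are invertible, and $(1-T\bX)^{-1}T=(1-M\ell)^{-1}M(1-\ell^*M)^{-1}$. By the Schur complement formula, $z-\bC$ is invertible and the upper left block of this operator is $\lambda\bD(z-\bC)^{-1}\bD$. Thus $\bC$ has no spectrum in $(b,\infty)$, and for $\xi\in\cN_1\oplus\cN_2$,
\begin{equation}\label{eq.form}
\lambda\ip{\bD\xi}{(z-\bC)^{-1}\bD\xi}=\ip{\xi'}{M\xi'},\qquad \xi'=\sum_{k\ge0}(\ell^*M)^k\xi .
\end{equation}

Let $\xi$ be a finite tensor product of bounded functions. Each application of $\ell^*M$ removes the first factor and integrates it against an entry of $M$, so the sum in (\ref{eq.form}) is finite. These integrals stay bounded as $\tau\uparrow\tau^*$, because
\[
\int\frac{w\,dQ(w)}{\tau(\phi-w)}=1,\qquad \int\frac{t\,dH(t)}{\lambda-t}\le1+\frac\tau c .
\]
The action of $M$ on the two copies of $e$ also stays bounded, since $\lambda_0<\lambda^*$. So (\ref{eq.form}) is bounded as $z\downarrow b$. The projection $\Pi$ on $\ker(\bC-b)$ therefore satisfies $\Pi\bD\xi=0$. Such $\xi$ span a dense subspace, so $\Pi\bD=0$ and $b\Pi=\Pi\bC=0$.

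Now let $\lambda_0=0$ and $\xi=F(\bW)\xi_0$. Then $M\ell^*M\xi=0$, so (\ref{eq.form}) equals $\int F^2w\{\tau(\phi-w)\}^{-1}dQ$. The choice $F=1$ gives $\theta_1$. Next take $F(w)=w^{-1/2}1\{w>\varepsilon\}$, let $\varepsilon\to0$, and use that $\bC$ vanishes on $\ker\bD$. This yields $z\ip{\xi_0}{(z-\bC)^{-1}\xi_0}=\int\phi(\phi-w)^{-1}dQ=1+\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.values}}

\paragraph{Part 1(a).}
Capping the $\lambda_j$ at $u_H+1$ and the $w_i$ at $u_Q+1$ changes $\bC$ by a matrix of rank $o(n)$, so we may assume that they are bounded. By Lemma~\ref{lem.words}(ii), the empirical spectral distribution of $\bC$ converges to the spectral measure at $\xi_0$. Hence $G$ exists and $\theta_0(z)=2c\int x^2(z^2-x^2)^{-1}dG(x)$. The stated equation is (\ref{eq.theta}), and it determines the even moments of $G$.

Let $b_0$ be the upper end of the support of $G$. Lemma~\ref{lem.resolvent} gives $b_0\le b$. Suppose that $b_0<b$. By Lemma~\ref{lem.words}(ii), the spectral measure at $\bD\xi_0$ is at most a constant multiple of the one at $\xi_0$. So $\theta_0$ and $\theta_1$ are positive and analytic near $b$, and $\dot\theta_0(b)<0$. By (\ref{eq.theta}), $\lambda=1/\theta_1(z)$ and $\phi=z\theta_1(z)/\theta_0(z)$ are also analytic functions of $z$ near $b$.

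As $\tau\uparrow\tau^*$, the derivatives $\dot f(\lambda)$ and $\dot g(\phi)$ stay bounded, because $e_f-1$ and $e_g-1$ are positive and increasing with product below $1$. Differentiating $\theta_0(z)=f(\lambda)=g(\phi)$ then shows that $\lambda$ and $\phi$ have nonzero derivatives at $z=b$. Consequently $f$ and $g$ continue analytically through $\lambda^*$ and $\phi^*$. By Pringsheim's theorem, $f$ is singular at $u_H$ and $g$ is singular at $u_Q$. So $\lambda^*>u_H$ and $\phi^*>u_Q$, that is, $\tau^*<\bar\tau$. Then $\Delta(\tau^*)=1$ and $\dot\Psi(\tau^*)=0$, which contradicts $\theta_0(\Psi(\tau))=\tau$. Hence $b_0=b$. In particular,
\begin{equation}\label{eq.edge}
\hat\lambda_{k_n}\ge b-o_p(1).
\end{equation}

\paragraph{Parts 1(b) and 1(c).}
Zero values among the $\lambda_j$ and $w_i$ can be replaced by positive values so small that $\bC$ changes by $o_p(1)$ in norm. So assume that $\Sigma$ and $\bW$ are invertible. For $\tau<\tau^*$, let
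\[
N(\tau)=\#\{j:\tau_j<\tau\}=\#\{j:\lambda_j>\lambda(\tau)\}+\#\{i:w_i>\phi(\tau)\},\qquad
\hat N(\tau)=\#\{j:\hat\lambda_j>\Psi(\tau)\}.
\]

\begin{lemma}\label{lem.count}
Fix $0<\tau_-<\tau_+$ and $0<\delta<1/4$ with $(1+\delta)\tau_+<\tau^*$. For any deterministic set of $O(n)$ points $\tau\in[\tau_-,\tau_+]$, whp all of them satisfy
\[
N((1-\delta)\tau)\le\hat N(\tau)\le N((1+\delta)\tau).
\]
If $\max_iw_i$ is bounded, the points may be taken in $(0,\tau_+]$.
\end{lemma}

The proof counts eigenvalues along a continuous deformation, an idea of Bai and Silverstein (1999). The factorization of the free model is in the spirit of Lehner (1999). Bandeira et al.\ (2024) use bounds like (\ref{eq.bvh}) for other spiked models.

\begin{proof}
Write $n_-(\cdot)$ for the number of negative eigenvalues. Put $B=\diag(\tau I_n,I_{2p})$ and
\[
K=\diag\{\tau(\phi\bW^{-1}-I),\ \lambda\bS^{-1}-I\},\qquad\text{so that}\qquad
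K+B+\bX=\begin{pmatrix}\tau\phi\bW^{-1}&\bY^\top\\ \bY&\lambda\bS^{-1}\end{pmatrix}.
\]
The lower right block has $p$ negative eigenvalues, and its Schur complement is $\lambda^{-1}\bD^{-1}(\Psi-\bC)\bD^{-1}$. Hence
\begin{equation}\label{eq.inertia}
n_-(K+B+\bX)=p+\hat N(\tau).
\end{equation}
The eigenvalues of $K$ are $\tau(\phi/w_i-1)$ and $\pm\lambda/\lambda_j-1$. For small $\varepsilon>0$, form $K_\pm$ by moving the eigenvalues of $K$ that lie in $[-\varepsilon,\varepsilon]$ to $\pm\varepsilon$. Then $K_-\le K\le K_+$. Let $M$ be either of $K_\pm^{-1}$, so that $\|M\|\le1/\varepsilon$.

\emph{Step 1: traces of $M$.} Define $\eta(M)=E(\check\bX M\check\bX)$. For $M=\diag(M',M'')$, with $M'$ and $M''$ each written in $2\times2$ block form,
\[
\eta(M)=m^{-1}\diag\{(\tr M''_{11})I_m,\ (\tr M''_{22})I_m,\ (\tr M'_{11})I_p,\ (\tr M'_{22})I_p\}.
\]
Choose $t_0\in(u_H,\lambda(\tau_+))$ and $w_0\in(u_Q,\phi(\tau_+))$. Since $\tau\phi>\mu_Q$, the functions $t/(\lambda\pm t)$ on $[0,t_0]$ and $w/\{\tau(\phi-w)\}$ on $[0,w_0]$ are bounded and Lipschitz, uniformly in $\tau\le\tau_+$. For small $\varepsilon$, the corresponding eigenvalues of $K$ are therefore not moved. By (C3), only $o(n)$ other eigenvalues exist. It follows that, uniformly in $\tau\le\tau_+$,
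\begin{equation}\label{eq.eta}
\eta(M)=B+o(1),\qquad \eta(M^2)=\diag(\Delta_1I,\Delta_2I)+o(1),\qquad \eta\{M\eta(M^2)M\}=\Delta I+o(1).
\end{equation}

\emph{Step 2: deformation.} For $0\le u\le1$, let $K_u=M^{-1}+u^2\eta(M)+u\check\bX$. Let $\ell+\ell^*$ be the free model of $\check\bX$. Since $\ell^*M\ell=\eta(M)$, the free model of $K_u$ is
\[
(1+u\ell^*M)\,M^{-1}\,(1+uM\ell).
\]
By (\ref{eq.eta}), $\|(M\ell)^2\|^2\le\Delta(\tau_+)+o(1)$, where $\Delta(\tau_+)<1$. So this operator has an inverse bounded uniformly in $n$, $u$ and $\tau$. Apply (\ref{eq.bvh}) at the given points $\tau$ and on a grid of mesh $1/n$ in $u$. Whp $K_u$ is Lipschitz in $u$ with a bounded constant, so whp a fixed neighbourhood of $0$ contains no eigenvalue of any $K_u$. Hence $n_-(K_u)$ is constant in $u$.

At $u=1$, the matrix $K_u$ differs from $K_\pm+B+\bX$ by $o_p(1)$ in norm, uniformly in $\tau$. Thus $n_-(K_\pm+B+\bX)=n_-(K_\pm)$ whp. Monotonicity and (\ref{eq.inertia}) give $n_-(K_+)\le p+\hat N(\tau)\le n_-(K_-)$, that is,
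\begin{equation}\label{eq.sandwich}
\begin{aligned}
\hat N(\tau)&\ge\#\{j:\lambda/\lambda_j-1<-\varepsilon\}+\#\{i:\tau(\phi/w_i-1)<-\varepsilon\},\\
\hat N(\tau)&\le\#\{j:\lambda/\lambda_j-1\le\varepsilon\}+\#\{i:\tau(\phi/w_i-1)\le\varepsilon\}.
\end{aligned}
\end{equation}

\emph{Step 3: choice of $\varepsilon$.} The functions $e_f$ and $e_g$ are bounded on $(0,(1+\delta)\tau_+]$. So multiplying $\tau$ by $1\pm\delta$ changes $\lambda(\tau)$ and $\phi(\tau)$ by factors bounded away from $1$. For $\tau\ge\tau_-$, the claim follows from (\ref{eq.sandwich}) when $\varepsilon$ is small enough. Suppose next that $\max_iw_i\le C$. For all $\tau$ below some constant, $\tau(\phi/w_i-1)\ge\mu_Q/(2C)$ and $\phi((1+\delta)\tau)>C$. The scales then contribute neither to (\ref{eq.sandwich}) nor to $N((1\pm\delta)\tau)$, and the claim follows for these $\tau$ too.
\end{proof}

To prove (c), let $j\le k_n$ and first take $\tau=\min\{\tau_j/(1+\delta),\tau_+\}$. Then $N((1+\delta)\tau)<j$, so $\hat\lambda_j\le\Psi(\tau)$. Next take $\tau=\tau_j/(1-2\delta)$. If $\tau\le\tau_+$, then $N((1-\delta)\tau)\ge j$, so $\hat\lambda_j>\Psi(\tau)$. If $\tau>\tau_+$, then $\psi_j\le\Psi((1-2\delta)\tau_+)$, and we use (\ref{eq.edge}) as the lower bound. Whp these bounds hold for all $j\le k_n$ together. By (\ref{eq.elastic}), $\log\Psi$ is $1$-Lipschitz in $\log\tau$. Letting $\delta\to0$ and then $\tau_+\uparrow\tau^*$ proves (c).

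For (b), choose $\tau_-<\tau_+/4$ with $\Psi(4\tau_-)>C$. The preceding argument applies to every $j$ with $\tau_j\ge2\tau_-$. For the other $j$, Lemma~\ref{lem.count} at $\tau=4\tau_-$ shows that both $\hat\lambda_j$ and $\psi_j$ exceed $C$.

\paragraph{Part 2.}
Use one block in place of two: take $m=n$ and $\bS=\Sigma$, and replace $2c$ by $c$ in (\ref{eq.rules}). The nonzero eigenvalues of $\bC$ are then those of PCA. The trace of $\bS(\lambda-\bS)^{-1}$ produces $\tilde f$ in place of $f$, we have $\Delta_1=c\int t^2(\lambda-t)^{-2}dH$, and the term $p$ is absent from (\ref{eq.inertia}). Also $\theta_0(z)=c\int x(z-x)^{-1}dF(x)$. All other steps are unchanged. \qed

\subsection{Proof of Proposition~\ref{prop.tail}}

Take $t_k\to\infty$ with $t_k^4\Pr(|z|>t_k)$ bounded away from $0$, and put $m=\lfloor t_k^2/(4C^2)\rfloor$. Since $Y_1$ has order $t_k^4$ entries, with probability bounded away from $0$ it has a column $y$ with $\|y\|>2C$.

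The variables $(x^\top Z_i)^2$ are uniformly integrable over unit vectors $x$. Indeed, truncating and centering $z$ at a large constant splits $x^\top Z_i$ into a part with bounded fourth moment and a part with small variance. Conditionally on $Y_1$, the weak law of large numbers gives $\|Y_2^\top y\|/\|y\|\pto1$. The claim follows from $\hat\lambda_1=\|Y_2^\top Y_1\|\ge\|Y_2^\top y\|$. \qed

\subsection{Proof of Theorem~\ref{thm.vectors}}

We use the limit model with $\lambda_0=\lambda$. For part (a), write $\psi=\Psi(\tau)$.

\paragraph{Step 1: singular vectors of $A_1^*A_2$.}
Consider the equations
\begin{gather}
a_k=\frac{D_k}{\tau(\phi-W_k)}J_k\xi_k,\qquad d_k=D_ka_k,\nonumber\\
\xi_1=\sqrt{1-\Delta}\,e+\frac{\Sigma^2}{\lambda^2-\Sigma^2}L_1d_1+\frac{\lambda\Sigma}{\lambda^2-\Sigma^2}L_2d_2,\label{eq.xi}
\end{gather}
together with (\ref{eq.xi}) with the indices $1$ and $2$ exchanged. The functions of $\Sigma$ here act on $e^\perp$, where they are bounded. The linear part of this fixed point equation multiplies $\|\xi_1\|^2+\|\xi_2\|^2$ by $\Delta_1\Delta_2<1$. So there is a unique solution, and it is symmetric under exchange of the two halves. Taking norms gives
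\[
\|\xi_k\|=1,\qquad \|a_k\|^2=q,\qquad \|d_k\|^2=\Delta_2 .
\]
By (\ref{eq.rules}), $J_k^*d_k=\xi_k$ and $L_k^*\xi_k=\tau d_k$. Therefore
\[
\Sigma Y_2d_2=\Sigma(\xi_2+L_2d_2)=\lambda\xi_1,\qquad D_1Y_1^*\xi_1=D_1(J_1\xi_1+\tau d_1)=\tau\phi\,a_1 .
\]
Hence $A_1^*A_2a_2=\psi a_1$, and by symmetry $A_2^*A_1a_1=\psi a_2$. In analogy with (\ref{eq.uv}), define the unit vectors
\[
u=\frac{S_1^{1/2}A_2a_2}{\psi\sqrt q},\qquad v=\frac{S_2^{1/2}A_1a_1}{\psi\sqrt q}.
\]

\paragraph{Step 2: the square root.}
Since $S_1A_2a_2=\psi A_1a_1$, we have $\sqrt q\,u=\J[(S_1+s)^{-1}A_1a_1]$. The integrand has norm at most $C\min(1,1/s)$, so the integral converges absolutely.

The system (\ref{eq.munu}) has a unique positive solution. Indeed, with $\nu$ regarded as a function of $\mu$, it reads $\int w(s\mu+w\mu\nu)^{-1}dQ=1$, and the left side decreases strictly from $\infty$ to $0$. Define $r\in\cP$ and $h\in\cN_1$ by
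\begin{align}
r&=\frac{\Sigma^{1/2}}{1+\mu\Sigma}(\beta\xi_1+L_1D_1h),\label{eq.r}\\
h&=\frac1{s+\nu W_1}\{(1-\beta\chi W_1)a_1-D_1J_1\Sigma^{1/2}r\}.\label{eq.h}
\end{align}
This is a fixed point equation for $D_1h$. It has a solution, because its linear part has squared norm
\[
\int\frac{w^2\,dQ(w)}{(s+\nu w)^2}\cdot2c\int\frac{t^2\,dH(t)}{(1+\mu t)^2}<\frac\mu\nu\cdot\frac\nu\mu=1 .
\]
From (\ref{eq.xi}) and (\ref{eq.rules}),
\begin{equation}\label{eq.chizeta}
L_1^*\frac{\Sigma}{1+\mu\Sigma}\xi_1=\chi d_1,\qquad \Big\langle\xi_1,\frac{\Sigma}{1+\mu\Sigma}\xi_1\Big\rangle=\zeta .
\end{equation}
Apply $J_1^*D_1$ to (\ref{eq.h}) and $L_1^*\Sigma^{1/2}$ to (\ref{eq.r}). Since $Q_{11}-\beta\chi Q_{21}=\beta$, we obtain
\[
J_1^*D_1h=\beta\xi_1-\mu\Sigma^{1/2}r,\qquad L_1^*\Sigma^{1/2}r=\beta\chi d_1+\nu D_1h .
\]
With (\ref{eq.r}) and (\ref{eq.h}), these identities give
\begin{align*}
A_1h&=\Sigma^{1/2}(\beta\xi_1+L_1D_1h)-\mu\Sigma r=r,\\
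A_1^*r&=D_1J_1\Sigma^{1/2}r+\beta\chi W_1a_1+\nu W_1h=a_1-sh .
\end{align*}
Thus $(S_1+s)r=A_1a_1$, and so $\sqrt q\,u=\J[r]$.

\paragraph{Step 3: inner products.}
By (\ref{eq.r})--(\ref{eq.chizeta}),
\[
\ip{D_1h}{d_1}=Q_{22}-\beta\chi Q_{32}-Q_{21}\ip{\Sigma^{1/2}r}{\xi_1},\qquad
\ip{\Sigma^{1/2}r}{\xi_1}=\beta\zeta+\chi\ip{D_1h}{d_1}.
\]
Hence $\ip{D_1h}{d_1}=\omega$. Now insert (\ref{eq.xi}) in (\ref{eq.r}) and integrate. The three components of $\sqrt q\,u$ in the decomposition (\ref{eq.fock}) are
\[
\sqrt{1-\Delta}\,R(\lambda)e,\qquad
\frac{\Sigma^2R(\Sigma)}{\lambda^2-\Sigma^2}L_1d_1+\J\Big[\frac{\Sigma^{1/2}}{1+\mu\Sigma}L_1D_1h\Big],\qquad
\frac{\lambda\Sigma R(\Sigma)}{\lambda^2-\Sigma^2}L_2d_2 .
\]
Since $\J[\|r\|]<\infty$, the integral $R(\lambda)$ is finite, and by Fubini's theorem $R(t)$ and $V(t)$ converge absolutely for $H$-almost every $t$. The components of $\sqrt q\,v$ are obtained by exchanging the halves. Therefore $\ip eu=\ip ev=\rho$. Each of the last two components contributes
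\[
2c\int\frac{\lambda tR(t)}{\lambda^2-t^2}\Big\{\frac{\Delta_2t^2R(t)}{\lambda^2-t^2}+V(t)\Big\}dH(t)
\]
to $q\ip uv$, so $\ip uv=\vartheta$. Moreover $\rho>0$ because $\beta>0$, and $1+\vartheta=\|u+v\|^2/2\ge2\rho^2$.

\paragraph{Step 4: return to the matrices.}
Every finite tensor of continuous functions is a linear combination of words applied to $e$. This follows by induction on the length of the tensor, because $J_k=Y_k^*-L_k^*$ and $L_k=Y_k-J_k^*$, and $L_k^*$ and $J_k^*$ shorten tensors. So for $\varepsilon>0$ there are linear combinations $P_1,P_2$ of words with $\|P_ke-a_k/\sqrt q\|\le\varepsilon$. By Lemma~\ref{lem.words}(i), the corresponding matrices satisfy, whp,
\[
\|P_k\gamma_j\|=1+O(\varepsilon),\qquad \|(\bC-\psi)(P_1\gamma_j,P_2\gamma_j)\|=O(\varepsilon),
\]
with constants that do not depend on $\varepsilon$.

The hypotheses give $l=o(n)$ and $\psi_l\to\psi$, while the other $\psi_i$ stay away from $\psi$. By Theorem~\ref{thm.values}, whp $\hat\lambda_l$ is the only eigenvalue of $\bC$ in a fixed neighbourhood of $\psi$. The spectral theorem then gives $\|\hat a_k-P_k\gamma_j\|=O(\varepsilon)$, up to a common sign. By (\ref{eq.uv}), $\hat u_l$ and $\hat v_l$ are within $O(\varepsilon)$ of $\hat S_1^{1/2}A_2P_2\gamma_j/\psi$ and $\hat S_2^{1/2}A_1P_1\gamma_j/\psi$. Apply Lemma~\ref{lem.words}(i) to the inner products of these vectors with $x$ and with each other. Letting $\varepsilon\to0$ and using Step~3 proves (a).

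\paragraph{Part (b).}
In the limit model, $S_1^{1/2}S_2S_1^{1/2}$ and $A_2^*S_1A_2$ are unitarily equivalent on the complements of their kernels. The second operator is a diagonal block of $\bC^2$, and $\bC$ is unitarily equivalent to $-\bC$. By Lemma~\ref{lem.resolvent}, the spectral measure of $S_1^{1/2}S_2S_1^{1/2}$ at $e$ gives no mass to $[b^2,\infty)$. By Lemma~\ref{lem.words}(i), this measure is the weak limit in probability of the measure with mass $(\gamma_j^\top\hat u_l)^2$ at $\hat\lambda_l^2$. Now (\ref{eq.edge}) gives $\sum_{l\le k_n}(\gamma_j^\top\hat u_l)^2\pto0$, and the same holds for the $\hat v_l$.

It remains to bound $\|\hat u_l+\hat v_l\|$ from below. Put $y=\hat S_2^{1/2}\hat v_l$. Then $\hat S_1^{1/2}y=\hat\lambda_l\hat u_l$ and $\hat v_l^\top y\ge0$, so
\[
(\hat u_l+\hat v_l)^\top y\ge\frac{y^\top\hat S_1^{1/2}y}{\hat\lambda_l}\ge\frac{\|\hat S_1^{1/2}y\|^2}{\hat\lambda_l\|\hat S_1\|^{1/2}}=\frac{\hat\lambda_l}{\|\hat S_1\|^{1/2}} .
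\]
Thus $\|\hat u_l+\hat v_l\|\ge\hat\lambda_l(\|\hat S_1\|\|\hat S_2\|)^{-1/2}$. Whp this is bounded away from $0$ for all $l\le k_n$. \qed

\subsection{Proof of Theorem~\ref{thm.ssm}}

Put $y=2c$ and $\varepsilon=\lambda^{-1/2}$. The first equation in (\ref{eq.ssm}) is the Mar\v cenko--Pastur equation for the companion Stieltjes transform at $-s$. Hence $\mu/(1+\mu)=\int x(x+s)^{-1}dF_y(x)$ and $\J[\mu/(1+\mu)]=\kappa$. With $a=\lambda+y\lambda/(\lambda-1)$, the same equation gives
\[
\frac{\mu}{1+\lambda\mu}=\frac1{s+a}\Big(1+\frac y{\lambda-1}\cdot\frac\mu{1+\mu}\Big).
\]
By partial fractions,
\[
k:=\J\Big[\frac\mu{1+\lambda\mu}\Big]=\frac1{\sqrt a}\Big\{1+\frac y{\lambda-1}\int\frac{\sqrt x\,dF_y(x)}{\sqrt a+\sqrt x}\Big\}.
\]
The last integral is $\kappa\varepsilon-\varepsilon^2+O(\varepsilon^3)$, so
\[
\lambda k^2=1-y\varepsilon^2+2y\kappa\varepsilon^3+(y^2-3y)\varepsilon^4+O(\varepsilon^5).
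\]
We have $\tau=O(\varepsilon^4)$, $\Delta=y\varepsilon^4+O(\varepsilon^8)$ and $0\le1-\beta/\mu\le\tau\mu/(1+\mu)$. Thus (\ref{eq.ssm}) yields
\begin{gather*}
R(\lambda)=\sqrt\lambda\,k+O(\varepsilon^5),\qquad R(1)=\kappa+O(\varepsilon^4),\\
V(1)=\frac{\lambda k-\kappa}{\lambda-1}+O(\varepsilon^4)=\varepsilon-\kappa\varepsilon^2+O(\varepsilon^3).
\end{gather*}
Substitution in (\ref{eq.rho}) gives
\[
\rho^2=1-y\varepsilon^2+2y\kappa\varepsilon^3+(y^2-4y)\varepsilon^4+O(\varepsilon^5),\qquad
\vartheta-\rho^2=2y\kappa\varepsilon^3-2y\kappa^2\varepsilon^4+O(\varepsilon^5).
\]
Therefore
\[
\frac1{\Omega_{\rm ppca}}-1=\frac{(1-\rho^2)+(\vartheta-\rho^2)}{2\rho^2}=c\varepsilon^2+2c(2-\kappa^2)\varepsilon^4+O(\varepsilon^5).
\]
On the other hand, $1/\Omega_{\rm pca}-1=c\lambda/\{(\lambda-1)^2-c\}=c\varepsilon^2+2c\varepsilon^4+O(\varepsilon^6)$. Subtract the two expansions and multiply by $\Omega_{\rm ppca}\Omega_{\rm pca}=1+O(\varepsilon^2)$. \qed

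\subsection{Proofs of Theorem~\ref{thm.order} and Proposition~\ref{prop.threshold}}

\begin{proof}[Proof of Theorem~\ref{thm.order}]
We have
\[
f(\lambda)=c\int\frac t{\lambda-t}\cdot\frac{2t}{\lambda+t}\,dH(t)<\tilde f(\lambda),
\]
so $\phi_{\rm ppca}>\phi_{\rm pca}$. The two limiting eigenvalues are the values of $\lambda\phi g(\phi)$ at these points, and $\phi g(\phi)$ decreases strictly to $\mu_Q$. This proves (i).

For large $n$, the number $f(\lambda_j)$ has position $j_{\rm ppca}=o(n)$ in the list $(\tau_i)$, and it stays away from its neighbours. The same holds for $\tilde f(\lambda_j)$ and $j_{\rm pca}$ in the list for PCA. Statement (ii) follows from Theorem~\ref{thm.values}(b), with $C$ larger than both limits.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.threshold}]
Let $\lambda^2=u_H^2(2+10cu_Q/\mu_Q)$. Then
\[
\tau=f(\lambda)\le\frac{2cu_H^2}{\lambda^2-u_H^2}<\frac{\mu_Q}{5u_Q}<g(5u_Q),
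\]
so $\tau<\bar\tau$ and $\phi>5u_Q$. Hence $e_g-1\le u_Q/(\phi-u_Q)<1/4$ and $e_f-1\le(\lambda^2+u_H^2)/(\lambda^2-u_H^2)\le3$. Thus $\Delta<1$, which gives $\lambda^*\le\lambda$.

Now let $\lambda>\lambda'$ and $\tau=\tilde f(\lambda)$. Then $c\mu_H/\lambda\le\tau<g(u_Q+)$, which gives the bound on $\lambda'$. For PCA, Jensen's inequality gives $\Delta_1\ge\tau^2/c$, so $\Delta<1$ forces $\int w^2(\phi-w)^{-2}dQ<c$. Split the integral $g(\phi)$ at $u_Q-\delta$ and apply the Cauchy--Schwarz inequality to the upper part:
\[
\frac{c\mu_H}{\lambda}\le\tau\le\frac{u_Q}\delta+\big\{c\,Q((u_Q-\delta,u_Q])\big\}^{1/2}.
\]
Let $\lambda\downarrow\lambda'$, divide by $\sqrt c$, and let $c\to\infty$ and then $\delta\to0$. If $Q$ has no atom at $u_Q$, this shows that $\sqrt c/\lambda'\to0$. Since $\lambda^*=O(\sqrt c)$, we obtain $\lambda^*/\lambda'\to0$.
\end{proof}

\end{document}
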